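# Two neurons to program, exponentially many to learn: limits of STDP in stochastic association modules

Claude

*Autonomous unpublished manuscript*

## Abstract

Pecevski and Maass (2016) showed that spike-timing-dependent plasticity (STDP) lets a winner-take-all module learn how one random variable depends on $n$ others. Their guarantee of a good approximation calls for exponentially many hidden neurons. We prove that this requirement persists for associations that two hidden neurons represent exactly. We work with binary variables in the idealized model of their convergence proof. For uniformly distributed inputs and associations whose probabilities change by a bounded factor per input bit, an equilibrium of STDP can have an accurate output only if it models the entire joint distribution. For a logistic association with uniform inputs, long-run error below a constant times $n^{-2}$ therefore requires more than $2^n/(8\sqrt n)$ hidden neurons, whereas $2^n$ admit an exact equilibrium. For every $\delta>0$, suitable inputs make $2^{(1-\delta)n}$ neurons necessary already for a small constant error. Finally, for every exchangeable distribution with $\mathbb E[y_1y_2]\le0$, a module with $2^{o(n)}$ neurons samples a withheld variable correctly with long-run probability at most $1/2+o(1)$. The lower bounds hold almost surely, from every initialization, and for every rule of intrinsic plasticity.

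## Significance statement

A circuit may be able to compute a probability and still be unable to learn it. We show that for a well-known model of learning through STDP, the difference in circuit size can be nearly as large as possible. A good starting point does not help. If a small circuit is handed the exact solution to one of our tasks, STDP on correct examples destroys that solution.

## Introduction

Networks of spiking neurons can perform probabilistic inference by sampling, provided that conditional probabilities are programmed into their weights (Pecevski et al., 2011). Pecevski and Maass (2016) replaced programming by learning. Each variable $z$ gets a *stochastic association module*, which receives the $n$ variables $\mathbf x$ in the Markov blanket of $z$. STDP and intrinsic plasticity fit a mixture model to the joint distribution $p^*(\mathbf x,z)$ of the examples, with one component per hidden neuron.

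During inference the module uses only its conditional distribution $p(z|\mathbf x)$. The authors connect learning to inference by observing that the joint error is an upper bound on the conditional error (their Eq. 28). This leaves room for a large improvement. A conditional can be far simpler than the joint distribution, so a small module might fit the joint distribution badly and still give the right output.

We show that such an improvement is impossible in general. For uniform inputs and regular associations we prove a converse of their inequality at every equilibrium. We then give associations that need two hidden neurons when programmed and nearly a full lookup table when learned. Since two neurons suffice for representation, the proofs must use the plasticity rule. They rest on a balance law for synaptic weights that holds along every learning trajectory.

## Results

We consider the model for which Pecevski and Maass prove convergence, with $\mathbf x\in\{-1,1\}^n$ and $z\in\{-1,1\}$. Each of $J$ hidden neurons has a label $\ell(j)\in\{-1,1\}$, and both labels occur. Neuron $j$ has a bias $b_j$ and a weight $w_{jia}$ for each input $i$ and value $a$. Its membrane potential is
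$$u_j(\mathbf x)=b_j+\sum_i w_{jix_i}.$$
During recall, neuron $j$ wins with probability proportional to $e^{u_j(\mathbf x)}$, and the module outputs $\ell(j)$. This defines $p(z|\mathbf x)$.

During learning, an example $(\mathbf x,z)$ is drawn from $p^*$, and only neurons with label $z$ compete. The weights of the winner change by
$$w_{jia}\leftarrow w_{jia}+\eta_t\left(\mathbf 1[x_i=a]\,e^{-w_{jia}}-1\right)\tag{1}$$
and are clipped to $[-w_{\min},0]$. Constant offsets are absorbed into weights and biases.

Throughout, we assume $w_{\min}\ge2$ and positive deterministic learning rates with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. The initial parameters are arbitrary. The biases may be updated by any rule that does not see future examples.

For parameters $\boldsymbol\theta$, the output error and the objective function of the module are
$$\varepsilon(\boldsymbol\theta)=\mathbb E_{p^*}\big|p(1|\mathbf x)-p^*(1|\mathbf x)\big|,\qquad \mathcal U(\boldsymbol\theta)=D_{KL}\big(p^*(\mathbf x,z)\,\|\,p(\mathbf x,z)\big),$$
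where $p(\mathbf x,z)$ is the internal mixture model (see Methods). We average over time with the learning rates,
$$\langle g\rangle_T=\sum_{t\le T}\eta_t\,g(\boldsymbol\theta_t)\Big/\sum_{t\le T}\eta_t ,$$
and call $\liminf_T\langle\varepsilon\rangle_T$ the *long-run error*. If learning converges, this is the error of the limit. We do not assume convergence.

### With uniform inputs, an accurate output requires an accurate joint model

Call an association *$\Lambda$-regular* if $p^*(z|\mathbf x)$ is positive and changes by a factor of at most $\Lambda$ when one input bit is flipped. For uniform inputs and a $\Lambda$-regular association, every equilibrium of learning satisfies
$$2\varepsilon(\boldsymbol\theta)^2\;\le\;\mathcal U(\boldsymbol\theta)\;\le\;2\Lambda n\,\varepsilon(\boldsymbol\theta)\tag{2}$$
(Theorem 1 in Methods). The left inequality is the known direction. The right one is new, and it does not depend on $J$. In particular, an equilibrium has the correct output only if it has the correct joint distribution.

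The reason is that a module with an accurate output and a poor joint model undergoes net potentiation. Bounded weights cannot sustain this, so the same obstruction applies to the long-run error of every trajectory.

### Example 1: A logistic association needs nearly a full table

Let $n$ be odd, let $S(\mathbf x)=\sum_ix_i$, and let
$$p^*(z|\mathbf x)=\frac{1}{1+e^{-2zS(\mathbf x)}}=\frac{1+z\tanh S(\mathbf x)}2 .\tag{3}$$
Two hidden neurons with equal biases and weights $w_{jia}=\ell(j)a-1$ produce (3) exactly.

We draw the inputs either uniformly or from
$$\mu_L(\mathbf x)\propto\exp\!\big(-S(\mathbf x)^2/(2L^2)\big),$$
which keeps the evidence for the two output values roughly balanced. Theorem 2 gives the following bounds, for each fixed $\delta\in(0,1)$ and large $n$. Here $c$ and $c_\delta$ are positive and independent of $n$.

| Inputs | Hidden neurons | Long-run error |
|---|---|---|
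| uniform | $J\le 2^n/(8\sqrt n)$ | at least $c/n^2$ |
| uniform | $J\le 2^{(1-\delta)n}$ | at least $c_\delta/\sqrt n$ |
| $\mu_L$ with $L=L(\delta)$ | $J\le 2^{(1-\delta)n}$ | at least $c_\delta$ |

With $2^n$ neurons and sufficiently large $w_{\min}$, every positive target has an equilibrium with zero error. The exponent in these bounds is therefore optimal, and the size in the first row is optimal up to a factor $8\sqrt n$.

### Example 2: A network loses an inference that it can represent

Consider $n+1$ variables $\mathbf y$, with one module per variable that receives all the others. Draw an example, clamp all variables but one, and let the network sample the remaining one. The *accuracy* is the probability that the sample equals the withheld value.

Suppose that $p^*$ is invariant under permutations of the variables and that $\mathbb E[y_1y_2]\le0$. Theorem 3 bounds the long-run accuracy by
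$$\frac12+5\sqrt{\frac{\log\big(eJ(n+1)\big)}{n}} .\tag{4}$$
With $2^{o(n)}$ hidden neurons, this tends to chance level.

For instance, let $n$ be odd and take the Boltzmann distribution
$$p^*(\mathbf y)\propto\exp\!\big(-(y_1+\dots+y_{n+1})^2\big).\tag{5}$$
Its conditionals are $1/(1+e^{4zS(\mathbf x)})$. If $w_{\min}\ge4$, two hidden neurons with equal biases and weights $-2(1+\ell(j)a)$ represent them exactly. Since $|S|\ge1$, the accuracy is then at least $1-2e^{-4}>0.96$. STDP started from these weights still obeys (4).

## Discussion

The theory of Pecevski and Maass allows learning to end in a poor local optimum. The obstacle found here is different: for our targets, a small module has no good equilibrium at all. Restarts, careful initialization and better control of excitability cannot remove it.

### Related work

Rule (1) and its relation to Expectation Maximization come from Nessler et al. (2013). They, and Pecevski and Maass (2016), show that the rule drives the weights toward normalization. We use that observation in Lemma 1.

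The closest size bounds concern the representation of joint distributions. Montúfar (2013) proved that $2^{n-1}$ product components are necessary and sufficient to represent all distributions on $n$ bits. Montúfar and Morton (2015) obtained exponential bounds by showing that each strong mode of a mixture is a mode of a component. Our count in Theorem 2(a) is a quantitative relative of that argument. These results do not bound the size needed for a conditional, which in our examples is two.

A generatively trained classifier can have a larger asymptotic error than a discriminatively trained one. Ng and Jordan (2002) and Zheng et al. (2023) study this for naive Bayes, which has one component per class. Zhang et al. (2019) exhibit poor local optima for mixtures of two Bernoulli products. Our bounds cover all equilibria and all trajectories, with up to nearly $2^n$ components.

Applying an entropy inequality inside each mixture component, as in Lemma 3, is a known technique (see Gay et al., 2025, and the work cited there). The resampling in Lemma 4 is a version of the noise operator (O'Donnell, 2014). Theorem 3 resembles the logarithmic bound on the average sensitivity of small DNF formulas (Boppana, 1997). The new ingredients are the balance law (Lemma 1) and its link to the output error (Lemma 2).

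### Scope of the results and questions for further research

The results concern large Markov blankets, and the constants in Theorem 2 are small. They do not conflict with the simulations of Pecevski and Maass, which use at most three inputs per module. They bound the quality of the emitted probabilities, which is what sampling uses. A classifier that thresholds these probabilities may do better. The results also leave open what can be gained by stopping plasticity early.

In their simulations, Pecevski and Maass replace $e^{-w}$ by $e^{-\sigma w}$ with a constant $\sigma<1$. Theorem 3 extends to this scaling. We have proved Theorems 1 and 2 only for $\sigma=1$, the case treated by their theory. It also remains open how many neurons Example 1 needs for constant error under uniform inputs.

### Summary

The size of a module that can represent an association does not determine the size that STDP needs. Among associations that two hidden neurons represent, the worst case has the same exponent as among all associations.

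## Methods

We first prove the balance law. We then relate it to the output error and treat the two examples.

### Definitions and standard inequalities

Logarithms are natural, $(s)_+=\max(s,0)$, and $\mathbf x^{(i)}$ is $\mathbf x$ with bit $i$ flipped. We write $\mu(\mathbf x)=p^*(\mathbf x)$ for the input distribution.

**The internal model.** Put
$$N_{ji}=\sum_ae^{w_{jia}},\qquad q_{ji}(a)=\frac{e^{w_{jia}}}{N_{ji}},\qquad q_j(\mathbf x)=\prod_iq_{ji}(x_i),$$
and let $\pi_j\propto e^{b_j}\prod_iN_{ji}$ be a probability vector. The internal model is
$$p(\mathbf x,z)=\sum_{j:\,\ell(j)=z}\pi_jq_j(\mathbf x),\tag{6}$$
and its conditional is the output distribution. Let $h=p^*/p$. In a learning step, the input and the winner have the law
$$P(\mathbf x,j)=\pi_jq_j(\mathbf x)\,h(\mathbf x,\ell(j)),$$
and $z=\ell(j)$. Under $P$, the pair $(\mathbf x,z)$ has law $p^*$.

An *equilibrium* is a solution of Eq. 61 of Pecevski and Maass:
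$$e^{b_j}=P(j),\qquad e^{w_{jia}}=P(x_i=a\mid j).$$
At an equilibrium, $\pi_j=P(j)$ and $q_{ji}(a)=P(x_i=a\mid j)$.

Every strictly positive distribution on $n$ bits is a mixture of at most $2^{n-1}$ strictly positive products (Montúfar, 2013, Theorem 13). Hence every positive $p^*(\mathbf x,z)$ has the form (6) with $J\le2^n$. For such a representation $h=1$, so $b_j=\log\pi_j$ and $w_{jia}=\log q_{ji}(a)$ form an equilibrium with zero error once $w_{\min}$ is large enough.

**Inequalities for product distributions.** For a product distribution $q$ on bits and a real function $f$, let
$$\mathcal E_q(f)=\sum_i\mathbb E_q\big(f(\mathbf x)-f(\mathbf x^{(i)})\big)^2 .$$
Then
$$\operatorname{Var}_qf\le\tfrac14\,\mathcal E_q(f),\qquad \mathbb E_q\Big[f^2\log\frac{f^2}{\mathbb E_qf^2}\Big]\le\tfrac12\,\mathcal E_q(f).\tag{7}$$
The first bound is the Efron–Stein inequality. The second is the logarithmic Sobolev inequality. For one bit of bias $s$, its optimal constant is $\frac{s(1-s)}{1-2s}\log\frac{1-s}{s}\le\frac12$ (Diaconis and Saloff-Coste, 1996), and it extends to products by tensorization. For these facts, and for the inequalities of Pinsker and Hoeffding, see Boucheron et al. (2013).

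### STDP obeys a balance law

Define
$$\rho_i(\mathbf x,j)=\frac{q_{ji}(-x_i)}{q_{ji}(x_i)},\qquad \gamma_i=\mathbb E_P\,\rho_i-1,\qquad \gamma(\boldsymbol\theta)=\frac1n\sum_i\gamma_i .$$
If $N_{ji}=1$, the unclipped update (1) changes the sum of the winner's two weights from input $i$ by $\eta_t(\rho_i-1)$. Thus $\gamma$ measures net potentiation. Since $q_j(\mathbf x)\rho_i(\mathbf x,j)=q_j(\mathbf x^{(i)})$, we also have
$$R_i(\mathbf x,z):=\frac{p(\mathbf x^{(i)},z)}{p(\mathbf x,z)}=\mathbb E_P[\rho_i\mid\mathbf x,z].\tag{8}$$

**Lemma 1.** *At every equilibrium, $\gamma=0$. During learning, $\limsup_T\langle\gamma\rangle_T\le0$ almost surely. Moreover, for every sequence of inputs $\mathbf x_t$ and winners $j_t$, and all $i$ and $T$,*
$$\sum_{t\le T}\eta_t\big(\rho_i(\mathbf x_t,j_t)-1\big)\le C\Big(J+\sum_{t\le T}\eta_t^2\Big).\tag{9}$$
*Here $\rho_i$ is evaluated before the update, and $C$ depends only on $w_{\min}$.*

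**Proof:** At an equilibrium, $\mathbb E_P[\rho_i\mid j]=\sum_aq_{ji}(-a)=1$.

For (9), constants depend only on $w_{\min}$. Put $\xi=e^{-w_{\min}}\le e^{-2}$. Fix $i$ and $j$, and consider a step with rate $\eta$ in which $j$ wins. Let $A=e^{w_{ji,x_i}}$, $B=e^{w_{ji,-x_i}}$ and $N=A+B$, so that $\rho_i=B/A$. We use the potential
$$\Phi=N\lambda,\qquad \lambda=\log(AB/N^2)<0 .$$
It is symmetric in the two weights, so it does not depend on the value of $x_i$. It is bounded on $[-w_{\min}-1,0]^2$, together with its first and second derivatives. Its derivatives with respect to the two weights are $A\lambda+B-A$ and $B\lambda+A-B$.

Assume first that $\eta\le\xi$. Before clipping, the two weights change by $\eta(1/A-1)$ and $-\eta$. By Taylor's theorem, $\Phi$ changes by
$$\eta\Big[\big(\tfrac1A-1\big)(A\lambda+B-A)-(B\lambda+A-B)\Big]+O(\eta^2)=\eta\big[\rho_i-1+(1-N)\lambda\big]+O(\eta^2).$$
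Here $(1-N)\lambda\ge-C(1-N)_+$.

The potentiated weight $w$ is not clipped, because $\eta(e^{-w}-1)\le\eta|w|/\xi\le|w|$. Clipping may raise the depressed weight, by at most $\eta$. In that case $B\le\xi e^{\xi}<1/4$, and there are two possibilities.

- If $N<3/4$, clipping lowers $\Phi$ by at most $C\eta\le4C\eta(1-N)_+$.
- If $N\ge3/4$, then $A\ge1/2\ge3\xi$, also after potentiation. While the depressed weight is raised to $-w_{\min}$, its share $s=B/N$ stays below $1/4$. The derivative of $\Phi$ along this path is $N[s\log(s(1-s))+1-2s]$. This is positive, since $s\log(s(1-s))\ge-\frac1e-\frac14\log\frac43>-\frac12$.

Writing $\Delta$ for the change in the complete step, we obtain
$$\eta(\rho_i-1)\le\Delta\Phi+C_1\eta(1-N)_++C\eta^2 .$$
By $e^u\ge1+u$, the new value of $N$ is at least $N+\eta(1-N)$. Therefore $\eta(1-N)_+\le-\Delta(1-N)_+$. The bounded potential $\Psi=\Phi-C_1(1-N)_+$ thus satisfies
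$$\eta(\rho_i-1)\le\Delta\Psi+C\eta^2 .$$
For $\eta>\xi$ the same inequality holds with a larger $C$, because $\rho_i$ and $\Psi$ are bounded. The weights of $j$ change only when $j$ wins. Summing over these steps and then over $j$ proves (9).

Given the past, the bounded variable $X_t=\frac1n\sum_i(\rho_i(\mathbf x_t,j_t)-1)$ has mean $\gamma(\boldsymbol\theta_t)$. The martingale $\sum_t\eta_t(X_t-\gamma(\boldsymbol\theta_t))$ is bounded in $L^2$, so it converges almost surely. By (9), $\sum_{t\le T}\eta_t\gamma(\boldsymbol\theta_t)$ is then bounded above. Dividing by $\sum_{t\le T}\eta_t\to\infty$ completes the proof. ∎

### The output error controls the internal model

Define
$$G_i=\sum_{\mathbf x,z}p(\mathbf x,z)\Big(\sqrt{h(\mathbf x,z)}-\sqrt{h(\mathbf x^{(i)},z)}\Big)^2,\qquad \kappa_i=1-\sum_{\mathbf x}\sqrt{\mu(\mathbf x)\mu(\mathbf x^{(i)})},$$
and let $G$ and $\kappa$ be their averages over $i$. The quantity $G$ measures the mismatch between $p$ and $p^*$ across edges of the cube. The quantity $\kappa$ measures the roughness of the input distribution.

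**Lemma 2.** *For a $\Lambda$-regular association and all parameters,*
$$G\le\gamma+6\Lambda(\varepsilon+\kappa).$$
*If the inputs are uniform, then $G\le\gamma+4\Lambda\varepsilon$.*

**Proof:** Fix $i$ and write $\mathbf x'=\mathbf x^{(i)}$. Exchange $\mathbf x$ and $\mathbf x'$ in the definition of $G_i$, expand the square, and use (8). This gives
$$G_i=2+\gamma_i-2\sum_{\mathbf x}\sqrt{\mu(\mathbf x)\mu(\mathbf x')}\,\sqrt{\frac{p(\mathbf x')}{p(\mathbf x)}}\;\Gamma(\mathbf x),\tag{10}$$
where
$$\Gamma(\mathbf x)=\sum_zp^*(z|\mathbf x')\sqrt{\frac{p(z|\mathbf x')}{p^*(z|\mathbf x')}}\sqrt{\frac{p^*(z|\mathbf x)}{p(z|\mathbf x)}} .$$
For $r,s>0$,
$$\sqrt{r/s}\ \ge\ 1-(1-\sqrt r)_+-(1-1/\sqrt s)_+\ \ge\ 1-(1-r)_+-(s-1)_+ .$$
Apply this with $r=p(z|\mathbf x')/p^*(z|\mathbf x')$ and $s=p(z|\mathbf x)/p^*(z|\mathbf x)$. With $d(\mathbf x)=|p(1|\mathbf x)-p^*(1|\mathbf x)|$, regularity yields $\Gamma(\mathbf x)\ge1-d(\mathbf x')-\Lambda d(\mathbf x)$. Since $\Gamma\ge0$ and $\Lambda\ge1$,
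$$\Gamma(\mathbf x)\ge\big(1-\Lambda d(\mathbf x)-\Lambda d(\mathbf x')\big)_+ .$$

This lower bound is nonnegative and symmetric in $\mathbf x$ and $\mathbf x'$. Pair the terms for $\mathbf x$ and $\mathbf x'$ in (10) and use $u+1/u\ge2$. The unknown marginal $p(\mathbf x)$ drops out, leaving
$$G_i\le\gamma_i+2\kappa_i+4\Lambda\sum_{\mathbf x}\sqrt{\mu(\mathbf x)\mu(\mathbf x')}\,d(\mathbf x).$$
For uniform inputs, $\kappa_i=0$ and the sum equals $\varepsilon$. In general, $\sqrt{ab}\le\frac32a+\frac12(\sqrt a-\sqrt b)^2$ and $d\le1$ bound the sum by $\frac32\varepsilon+\kappa_i$. Averaging over $i$ proves both claims. ∎

Let $\tilde P(\mathbf x,j)=P(j)q_j(\mathbf x)$. This is the internal model with each $\pi_j$ replaced by the actual firing probability of neuron $j$.

**Lemma 3.** *For all parameters, $D_{KL}(P\|\tilde P)\le nG/2$.*

**Proof:** Put $f_j(\mathbf x)=\sqrt{\pi_jh(\mathbf x,\ell(j))}$. Then
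$$P(\mathbf x,j)=q_j(\mathbf x)f_j(\mathbf x)^2,\qquad \sum_j\mathcal E_{q_j}(f_j)=nG .\tag{11}$$
In particular $\mathbb E_{q_j}f_j^2=P(j)$. Apply the second inequality in (7) to each $f_j$ and sum over $j$. ∎

Let $\mathcal U_J^*$ be the infimum of $D_{KL}(p^*\|p)$ over all mixtures (6) with $J$ components, with arbitrary labels and no bound on the weights.

**Theorem 1.** *Let the inputs be uniform and the association $\Lambda$-regular. Then (2) holds at every equilibrium, and the long-run error is almost surely at least $\mathcal U^*_J/(2\Lambda n)$.*

**Proof:** The map $(\mathbf x,j)\mapsto(\mathbf x,\ell(j))$ sends $P$ to $p^*$ and sends $\tilde P$ to a mixture $\tilde p$ of the form (6). A map cannot increase the divergence, so Lemmas 2 and 3 give
$$\mathcal U^*_J\le D_{KL}(p^*\|\tilde p)\le\tfrac n2\,\gamma+2\Lambda n\,\varepsilon .$$
Averaging over time and applying Lemma 1 gives the second claim.

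At an equilibrium, $\gamma=0$ and $\tilde p=p$, which gives the right half of (2). For the left half, $\mathcal U$ is at least the mean divergence between the conditionals. By Pinsker's inequality, this is at least $2\,\mathbb E\,d(\mathbf x)^2\ge2\varepsilon^2$. ∎

### Proof of the lower bounds in Example 1

**Theorem 2.** *Let $n$ be odd and let the association be (3). The following bounds hold almost surely for the long-run error, and also for the error at every equilibrium.*

*(a) For uniform inputs and $J\le2^n/(8\sqrt n)$, the error is at least $1/(576e^4n^2)$.*

*(b) For every $\delta\in(0,1)$ there are $L$, $n_0$ and $c_\delta>0$ with the following property. If $n\ge n_0$ and $J\le2^{(1-\delta)n}$, then the error is at least $c_\delta$ for inputs from $\mu_L$, and at least $c_\delta/\sqrt n$ for uniform inputs.*

**Properties of the target.** Association (3) is $e^4$-regular. Let $3\le L\le\infty$, where $\mu_\infty$ is uniform. Let $\nu(s)$ be the probability of $S=s$ under $\mu_L$, and put $m=\nu(1)$. On odd integers, $\nu$ is symmetric and nonincreasing in $|s|$. We have
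$$m\ge\frac1{2\sqrt n},\qquad \max_{\mathbf x}\mu_L(\mathbf x)\le2\sqrt n\,m\,2^{-n},\qquad m\ge\frac1{2L},\qquad \kappa\le\frac1{L^2}.\tag{12}$$
The first two bounds hold because $\mu_L$ is maximal on the level $S=1$, which contains $\binom n{(n+1)/2}\ge2^n/(2\sqrt n)$ points. The third follows from $\nu(2r+1)\le me^{-2r^2/L^2}$, which gives
$$1\le2m\big(1+L\sqrt{\pi/8}\big)\le2Lm .$$
For the fourth, $\mathbb E[Sx_i]=\mathbb E S^2/n\ge0$, and so
$$1-\kappa_i=\mathbb E\,e^{(Sx_i-1)/L^2}\ge1-1/L^2 .$$

**Proof of Theorem 2(a):** Let $\chi(\mathbf x)=\prod_ix_i$. Grouping by levels gives
$$\big|\mathbb E_{p^*}[z\chi]\big|=2\,\Big|\sum_{r\ge0}(-1)^r\nu(2r+1)\tanh(2r+1)\Big| .$$
By Pascal's rule, $2\sum_r(-1)^r\nu(2r+1)=2^{1-n}\binom{n-1}{(n-1)/2}\ge m$. The numbers $\nu(2r+1)(1-\tanh(2r+1))$ are nonincreasing, so their alternating sum is at most $m(1-\tanh1)<m/4$. Hence
$$\big|\mathbb E_{p^*}[z\chi]\big|\ge m/2\ge1/(4\sqrt n).$$

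Let $p$ be any mixture (6), and let the set $V$ contain one most likely point of each $q_j$. We have
$$|\mathbb E_{q_j}\chi|=\prod_i|2q_{ji}(1)-1|\le\prod_i\max_aq_{ji}(a)\le q_j(V).$$
If $\tau$ is the total variation distance between $p$ and $p^*$, it follows that
$$\frac1{4\sqrt n}-2\tau\le\big|\mathbb E_p[z\chi]\big|\le p(\mathbf x\in V)\le J2^{-n}+\tau .$$
Thus $\tau\ge1/(24\sqrt n)$, and Pinsker's inequality gives $\mathcal U_J^*\ge1/(288n)$. Theorem 1 now proves (a). ∎

Passing through the joint divergence loses a factor $n$. For part (b) we bound $G$ directly.

**Lemma 4.** *For every $\delta\in(0,1)$ there are $k$ and $n_0$ such that $G\ge m/(400k)$ for all odd $n\ge n_0$, all $L\in[3,\infty]$, all $J\le2^{(1-\delta)n}$ and all parameters.*

**Proof:** Choose $\alpha\in(0,1/6)$ with $H_2(3\alpha)\le\delta/2$, where $H_2$ is the binary entropy in bits. Put $k=\lceil400/\alpha^3\rceil$ and assume $n\ge k$. Let $v_{ji}=q_{ji}(1)q_{ji}(-1)$. Call neuron $j$ *sharp* if $\sum_iv_{ji}<\alpha n$.

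*Step 1: Sharp neurons rarely win.* Let $j$ be sharp, and fix a most likely point of $q_j$. Under $q_j$, the Hamming distance to this point has mean at most $2\sum_iv_{ji}<2\alpha n$. Let $F$ be the event that the winner is sharp and this distance exceeds $3\alpha n$. Hoeffding's inequality gives $\tilde P(F)\le e^{-2\alpha^2n}$. Since
$$D_{KL}(P\|\tilde P)\ge P(F)\log\frac1{\tilde P(F)}-\log2,$$
Lemma 3 gives $P(F)\le G/(4\alpha^2)+1/(2\alpha^2n)$.

If the winner is sharp and $F$ does not occur, then $\mathbf x$ lies in a union of at most $J$ Hamming balls of radius $3\alpha n$. This union has at most $2^{(1-\delta/2)n}$ points. By (12), its probability is at most $2\sqrt n\,2^{-\delta n/2}m$. Using $1/n\le2m/\sqrt n$, we conclude that for $n\ge n_0(\delta)$,
$$P(j\text{ is sharp})\le\frac G{4\alpha^2}+\frac m{20}.\tag{13}$$

*Step 2: A statistic of the target that survives resampling if $G$ is small.* Let $\psi(\mathbf x)$ equal $-1,2,-1$ on the levels $S=-1,1,3$, respectively, and $0$ elsewhere. Then
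$$\mathbb E_P[z\psi(\mathbf x)]=3m\tanh1-\nu(3)\tanh3\ge m,\qquad \mathbb E_P\,\psi(\mathbf x)^2\le6m .\tag{14}$$

Given $(\mathbf x,j)$, choose a uniformly random set $I$ of $k$ coordinates. Form $\hat{\mathbf x}$ by redrawing these coordinates independently from $q_j$. Write $\mathbb E_j$ for the expectation when $\mathbf x$ itself is drawn from $q_j$. In that case the pair $(\mathbf x,\hat{\mathbf x})$ is exchangeable. The first inequality in (7), applied to the coordinates in $I$, and (11) give
$$\sum_j\mathbb E_j\big(f_j(\mathbf x)-f_j(\hat{\mathbf x})\big)^2\le2\cdot\frac14\cdot\frac kn\cdot nG=\frac{kG}2 .$$
By (11) and exchangeability,
$$\mathbb E_P[z\psi(\mathbf x)]-\mathbb E_P[z\psi(\hat{\mathbf x})]=\sum_j\ell(j)\,\mathbb E_j\Big[\big(f_j(\mathbf x)^2-f_j(\hat{\mathbf x})^2\big)\psi(\mathbf x)\Big].$$
For $u,v\ge0$ we have $|u^2-v^2|\le2u|u-v|+(u-v)^2$. Together with the Cauchy–Schwarz inequality, (14) and $|\psi|\le2$, this gives
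$$\mathbb E_P[z\psi(\hat{\mathbf x})]\ge m-2\sqrt{3kmG}-kG .\tag{15}$$

*Step 3: Resampling erases the statistic unless the winner is sharp.* Let $W(\mathbf x)$ count the entries $+1$, and put $W_0=(n+1)/2$. Then
$$\psi(\mathbf x)=\frac1{2\pi}\int_{-\pi}^{\pi}(2-2\cos\omega)\,e^{\mathrm i\omega(W(\mathbf x)-W_0)}\,d\omega .$$
Fix $\mathbf x$ and a neuron $j$ that is not sharp. Given $I$, the characteristic function of $W(\hat{\mathbf x})$ has modulus
$$\prod_{i\in I}\sqrt{1-4v_{ji}\sin^2(\omega/2)}\le\prod_{i\in I}\big(1-2v_{ji}\sin^2(\omega/2)\big).$$
By Maclaurin's inequality, the mean of the last product over $I$ is at most the $k$-th power of the mean factor. For $|\omega|\le\pi$ this is at most $(1-2\alpha\sin^2(\omega/2))^k\le e^{-2k\alpha\omega^2/\pi^2}$. Therefore
$$\big|\mathbb E[\psi(\hat{\mathbf x})\mid\mathbf x,j]\big|\le\frac1{2\pi}\int_{\mathbb R}\omega^2e^{-2k\alpha\omega^2/\pi^2}d\omega\le2(k\alpha)^{-3/2}.$$

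The left side vanishes unless $|W(\mathbf x)-W_0|\le k+1$. This event has probability at most $(2k+3)m\le5km$. So the winners that are not sharp contribute at most $10m/\sqrt{k\alpha^3}\le m/2$ to $\mathbb E_P[z\psi(\hat{\mathbf x})]$. The sharp winners contribute at most twice the bound (13). Comparing with (15),
$$m\le\frac m2+\frac m{10}+\frac G{2\alpha^2}+2\sqrt{3kmG}+kG .$$
If $G\le m/(400k)$, the right side is less than $0.8m$, a contradiction. ∎

**Proof of Theorem 2(b):** For inputs from $\mu_L$, Lemmas 2 and 4 and (12) give, for all parameters,
$$\varepsilon\ge\frac1{4800e^4kL}-\frac1{L^2}-\frac{\gamma}{6e^4}.$$
Choose $L=9600e^4k$. By Lemma 1, the error is at least $1/L^2$, both in the long run and at every equilibrium. For uniform inputs, the second part of Lemma 2 gives the bound $1/(3200e^4k\sqrt n)$ in the same way. So $c_\delta=1/L^2$ works in both cases. ∎

### Proof of the bound in Example 2

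Let $z$ be one of the $n+1$ variables and $\mathbf x$ the others. The accuracy of the module for $z$ is $\operatorname{acc}(\boldsymbol\theta)=\mathbb E_{p^*}\,p(z|\mathbf x)$.

**Theorem 3.** *Let $p^*$ be an exchangeable distribution on $\{-1,1\}^{n+1}$ with $\mathbb E[y_1y_2]\le0$. Then (4) bounds the accuracy at every equilibrium, and almost surely bounds $\limsup_T\langle\operatorname{acc}\rangle_T$.*

*If $e^{-w}$ in (1) is replaced by $e^{-\sigma w}$, where $0<\sigma\le1$ and $\sigma w_{\min}\ge2$, the long-run bound holds with $5/\sigma$ in place of $5$.*

**Proof:** *Step 1: Most single bits have little effect on the winner.* Let
$$Q=\frac1n\sum_i\mathbb E_P\big(1-\sqrt{\rho_i}\big)^2,\qquad r_{ji}=\mathbb E_P[x_i\mid j].$$
For fixed $j$, the two values of $\rho_i$ are reciprocal. The inequality between arithmetic and geometric means therefore gives
$$\mathbb E_P[\sqrt{\rho_i}\mid j]\ge\sqrt{1-r_{ji}^2}\ge1-r_{ji}^2 .$$
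Hence $Q\le\gamma+\frac2n\sum_i\mathbb E_P\,r_{ji}^2$.

Let $H$ denote entropy. By Pinsker's inequality and subadditivity,
$$\tfrac12\sum_i\mathbb E_P\,r_{ji}^2\le\sum_i\big(\log2-H(x_i\mid j)\big)\le n\log2-H(\mathbf x)+\log J .$$
By exchangeability, $\mathbf x$ is uniform given its number $W$ of entries $+1$. The standard lower bound on binomial coefficients gives
$$H(\mathbf x)\ge\mathbb E\log\binom nW\ge n\log2-\log(n+1)-\frac{\mathbb E S^2}{n}.$$
Since $\mathbb E[y_1y_2]\le0$, we have $\mathbb ES^2\le n$. Altogether,
$$Q\le\gamma+\frac4n\log\big(eJ(n+1)\big).\tag{16}$$

*Step 2: Accuracy requires sensitivity to single bits.* Let $E_i$ be the event $x_i=-z$. On $E_i$, the map $(\mathbf x,z)\mapsto(\mathbf x^{(i)},-z)$ swaps two variables. It is thus an involution of $E_i$ that preserves $p^*$. Consequently
$$\mathbb E\big[(2p(z|\mathbf x)-1)\mathbf 1_{E_i}\big]=\mathbb E\big[\big(p(z|\mathbf x)-p(z|\mathbf x^{(i)})\big)\mathbf 1_{E_i}\big].\tag{17}$$

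Passing from $\mathbf x$ to $\mathbf x^{(i)}$ multiplies the odds $o$ of $z$ by $s=R_i(\mathbf x,z)R_i(\mathbf x^{(i)},-z)$. If $s\ge1$, the probability of $z$ does not fall. If $s<1$, it falls by
$$\frac{o(1-s)}{(1+o)(1+so)}\le\frac{1-s}{(1+\sqrt s)^2}\le1-\sqrt s .$$
In both cases the fall is at most
$$\Big(1-\sqrt{R_i(\mathbf x,z)}\Big)_++\Big(1-\sqrt{R_i(\mathbf x^{(i)},-z)}\Big)_+ .$$
By the involution, these two terms have the same expectation on $E_i$. The function $(1-\sqrt u)_+$ is convex, so (8) bounds (17) by $2\,\mathbb E_P(1-\sqrt{\rho_i})_+$.

Now average over $i$. We have $\frac1n\sum_i\mathbf 1_{E_i}=\frac12-\frac{zS}{2n}$ and $\mathbb E|S|\le\sqrt n$. With the Cauchy–Schwarz inequality, this yields
$$\operatorname{acc}\le\frac12+2\sqrt Q+\frac1{2\sqrt n}.\tag{18}$$
Since $\langle\sqrt Q\rangle_T\le\sqrt{\langle Q\rangle_T}$, the claims for $\sigma=1$ follow from (16), (18) and Lemma 1.

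*The scaled rule.* The numbers $\sigma w_{jia}$ follow rule (1) with rates $\sigma\eta_t$ and range $[-\sigma w_{\min},0]$. Inequality (9) holds however the winners are chosen. So the long-run statement of Lemma 1 holds with $\rho_i^\sigma$ in place of $\rho_i$, and so does Step 1. Finally, Bernoulli's inequality gives $(1-\sqrt{\rho_i})_+\le\sigma^{-1}(1-\rho_i^{\sigma/2})_+$. This costs a factor $1/\sigma$ in (18). ∎

**Consequence for spontaneous activity.** Idealize the network as the Markov chain that repeatedly picks a uniformly random variable and resamples it from its module. This is the random-order sampler of a dependency network (Heckerman et al., 2000). All output probabilities are positive, so the chain has a unique stationary distribution $p_{\rm net}$. With the programmed weights of Example 2, $p_{\rm net}=p^*$.

**Corollary.** *For the target (5) with $n$ odd and at most $J$ hidden neurons per module, learning by rule (1) almost surely gives*
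$$\liminf_T\big\langle d_{TV}(p^*,p_{\rm net})\big\rangle_T\ge0.21-\frac52\sqrt{\frac{\log\big(eJ(n+1)\big)}{n}} .$$

**Proof:** Let $Z$ be the set of states whose entries sum to zero. Then
$$p^*(Z)\ge\Big(1+2\sum_{r\ge1}e^{-4r^2}\Big)^{-1}>0.96 .$$
Start the chain from $p^*$, and let $p_1$ be its law after one step. The state stays unchanged with probability $\bar a$, the mean accuracy of the modules. Every change of a state in $Z$ leads out of $Z$, so $p_1(Z)\le\bar a+1-p^*(Z)$. Hence
$$0.92-\bar a\le d_{TV}(p^*,p_1)\le2\,d_{TV}(p^*,p_{\rm net}).$$
The last inequality holds because a step of the chain cannot increase the distance to $p_{\rm net}$. Apply Theorem 3 to each module. ∎
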